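\documentclass[leqno,a4paper,twoside]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amssymb,amsfonts,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\uK}{\underline{K}}
\newcommand{\oK}{\overline{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{Sharp Uniqueness Thresholds for the Controllability Riccati Equation of Piecewise Linear Switch Processes}
\author{Claude}
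\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
{\footnotesize \textbf{Abstract}}
\end{center}

{\footnotesize Goreac solved the backward stochastic Riccati equation attached to the null-controllability of a linear switch system with finitely many modes and a bounded number of jumps. We allow infinitely many modes, no bound on the number of jumps, and history-dependent intensity and coefficients, assuming only time integrability after each history. First, the equation then has a minimal and a maximal positive semi-definite solution. Second, we determine how fast each coefficient may grow with the number $n$ of past jumps before uniqueness is lost. When the intensity and the other two coefficients are bounded, a non-decreasing bound $a_n$ on the drift matrix, $b_n$ on the control matrix or $c_n$ on the jump matrix guarantees uniqueness if and only if, respectively, $\sum a_n^{-1}\log(1+a_n)$, $\sum b_n^{-1/2}$ or $\sum c_n^{-1}\log(1+c_n)$ diverges. The first test has a sharp version for unbounded intensities. Finally, the maximal solutions determine the null-controllable states and their minimal energy. Beyond the second threshold, a planar system can be exactly null-controllable although the usual observability inequality fails.}

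\begin{center}
{\footnotesize \textbf{R\'{e}sum\'{e}}}
\end{center}

{\footnotesize Nous consid\'{e}rons l'\'{e}quation de Riccati r\'{e}trograde d'un syst\`{e}me lin\'{e}aire \`{a} switch, sans borne sur le nombre de sauts. Une hypoth\`{e}se d'int\'{e}grabilit\'{e} en temps apr\`{e}s chaque histoire fournit une solution positive minimale et une solution maximale. Pour chacun des trois coefficients, les autres donn\'{e}es \'{e}tant born\'{e}es, la divergence d'une s\'{e}rie explicite caract\'{e}rise les majorations, croissantes en le nombre de sauts, qui assurent l'unicit\'{e}. Les solutions maximales d\'{e}terminent les \'{e}tats contr\^{o}lables \`{a} z\'{e}ro, m\^{e}me lorsque l'in\'{e}galit\'{e} d'observabilit\'{e} usuelle est en d\'{e}faut.}

\section{Introduction}

This paper deals with controlled linear systems
\[
dX_t=(A_tX_t+B_tu_t)\,dt+\int_E C_t(\theta)X_{t-}\,\widetilde q(dt,d\theta)
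\]
whose coefficients are switched by an uncontrolled pure jump process with compensated measure $\widetilde q$. Whether $X_T$ can be driven to zero is encoded in a family of backward stochastic Riccati equations, proposed in \cite[Remark 4]{GM}. Goreac \cite[Theorem 7]{G16} proved that each of them has a unique positive semi-definite solution when the mode is a finite Markov chain stopped after a fixed number $M$ of jumps. He deduced a criterion for exact null-controllability \cite[Corollary 9]{G16}. The proof follows \cite{CFJ} and runs backwards from the last jump, so it depends on the bound $M$. For general backward equations, it is observed in \cite{CFJ} that uniqueness among all solutions is specific to a bounded number of jumps.

The related Riccati equation of \cite{G18} allows a general mode space and predictable coefficients, but the data and the number of jumps remain bounded. In a Brownian--Poisson filtration, Zhang, Dong and Meng \cite{ZDM} solved the Riccati equation of linear-quadratic control for uniformly bounded random coefficients. For indefinite weights, \cite{DWXZ} constructs a maximal strongly regular solution and proves uniqueness among solutions with an admissible feedback. Uniqueness among non-negative solutions is obtained in \cite{FRSX} for a liquidation model. Algebraic controllability criteria, which we do not pursue, can be found in \cite{GM,GGR} for switch systems and in \cite{LW} for Brownian noise.

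Our aim is to find where well-posedness ends once the bounds on the number of jumps and on the data are both removed. Existence survives under the time-integrability assumption (H) below, with no moment condition (Theorem \ref{ThEx}). Uniqueness is governed by three series tests (Theorem \ref{ThUn}). To illustrate them, let the intensity and two of the coefficients be bounded, and let the third satisfy, after $n$ jumps,
\[
|A|=O(n\log^\beta n),\qquad |B|=O(n^2\log^\beta n)\qquad\text{or}\qquad |C|=O(n\log^\beta n).
\]
In each case, uniqueness holds for all such systems if and only if $\beta\le2$. It holds among all positive semi-definite solutions, with no growth or integrability restriction. The tests are sharp for classes of systems: when a series converges, some system obeying the bounds has two solutions. To our knowledge, these thresholds are new.

Several tools are borrowed. The reduction to ordinary equations comes from \cite{CFJ,G16}, and inverting a Riccati solution is a classical device (see, e.g., \cite{KT}). The first test is guided by the link between uniqueness for equations of KPP type and explosion of branching processes (\cite{Sav,Eri}). The other two use a Wronskian, as does Carleman's test for Jacobi matrices (see \cite{Akh}). What makes them sharp is that the Wronskian is evaluated only after two consecutive short waiting times.

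Section \ref{Sec2} contains the model and the dual system. The extremal solutions are built in Section \ref{Sec3.1} and the uniqueness tests are given in Section \ref{Sec3.2}. Section \ref{Sec3.3} identifies the null-controllable states. The examples of Sections \ref{Sec3.4} and \ref{Sec3.5} prove sharpness, and the last one also separates exact null-controllability from observability.

\section{Model and Preliminaries\label{Sec2}}

\subsection{The Model}

Fix $T>0$, a standard Borel space $E$ of modes and $\gamma_0\in E$. A \emph{history} of length $n$ is a sequence $e=((t_0,\gamma_0),\dots,(t_n,\gamma_n))$ with $0=t_0<\dots<t_n\le T$. We write $|e|:=t_n$, and $e\oplus(t,\theta)$ is $e$ followed by $(t,\theta)$. A \emph{model} consists of finite measures $\nu(e,t,d\theta)$ on $E$ and of matrices $A(e,t),C(e,t,\theta)\in\R^{N\times N}$ and $B(e,t)\in\R^{N\times d}$, all jointly measurable. Matrices carry the operator norm. Our standing assumption is
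\begin{equation}
\int_{|e|}^T\Big(|A|+|B|^2+\int_E(1+|C|^2)\,d\nu\Big)(e,t)\,dt<\infty\quad\text{for every history }e. \tag{H}
\end{equation}
No uniformity in $e$ is required.

Let $\pi(e,t):=\exp(-\int_{|e|}^t\nu(e,r,E)dr)$. Given that the history $e_n$ at the $n$-th jump time $T_n$ equals $e$, the next jump time and mode have law $\pi(e,t)\nu(e,t,d\theta)dt$ on $(|e|,T]\times E$. With the remaining probability $\pi(e,T)>0$, all later jump times are set to $\infty$. The filtration is the natural one. We let $q$ be the counting measure of the jumps, $\widehat q=\nu(d\theta)dt$ its compensator and $\widetilde q:=q-\widehat q$. The time between $T_n$ and $T_{n+1}\wedge T$ is called \emph{stage} $n$. During this stage the data are evaluated at $e_n$.

Explosion is allowed. Processes are defined, and integrated, on $[0,T]\cap[0,T_\infty)$, where $T_\infty:=\lim T_n$. Conditions at time $T$ are imposed on $\{T_\infty=\infty\}$. The setting of \cite{G16} corresponds to a finite $E$, data depending only on the current mode before the $M$-th jump, and $\nu=0$ afterwards.

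\subsection{Technical Preliminaries}

On $[T_n,T_{n+1})$, an adapted c\`{a}dl\`{a}g process $F$ coincides with a measurable function $F(e_n,t)$, and predictable processes are described in the same way on $(T_n,T_{n+1}]$ (see \cite{CFJ,Jac}). We call $F(e,\cdot)$, defined on $[|e|,T]$, a \emph{branch} of $F$. The post-jump value is $F^+(e,t,\theta):=F(e\oplus(t,\theta),t)$. We write $\E_n$ for expectation given the past at $T_n$. \emph{Any process evaluated at $T_n$ is taken to be $0$ on $\{T_n=\infty\}$.}

Suppose that the branches of a real process $F$ are absolutely continuous and vanish at $T$, and that $F^+$ is non-negative or $\nu\,dt$-integrable. Integrating the derivative of $\pi F$ over $[T_n,T]$ gives
\begin{equation}
\E_nF_{T_{n+1}}-F_{T_n}=\E_n\int_{\text{stage }n}\cL F\,dt,\qquad \cL F:=\dot F+\int_E(F^+-F)\,d\nu. \label{step}
\end{equation}
Throughout, $J:=I+C$ and $\|v\|^2:=\int_E|v|^2d\nu$. The remaining time is $s:=T-t$, and a prime means $d/ds$.

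\subsection{Null-Controllability and the Dual System}

We add an auxiliary control $w$ in the noise, and consider this system together with its dual:
\begin{align}
dX_t&=(AX_t+Bu_t)\,dt+\int_E(CX_{t-}+w_t(\theta))\,\widetilde q(dt,d\theta),\label{X}\\
dY_t&=-A^*Y_t\,dt-\int_EC^*v_t(\theta)\,\widehat q(dt,d\theta)+\int_Ev_t(\theta)\,\widetilde q(dt,d\theta).\label{Y}
\end{align}
The controls are predictable and square integrable on almost every branch. By (H), both systems can be solved stage by stage, in the form
\[
\dot X=AX+Bu-\int_E(CX+w)\,d\nu,\quad X^+=JX+w,\qquad \dot Y=-A^*Y-\int_EJ^*v\,d\nu,\quad Y^+=Y+v.
\]
Expanding the products, one finds
\begin{equation}
\cL\ip XY=\ip u{B^*Y}+\int_E\ip wv\,d\nu. \label{green}
\end{equation}
For $\varepsilon>0$, we introduce the energies
\[
\cE:=\E\int_0^T\big(|u|^2+\varepsilon^{-1}\|w\|^2\big)dt,\qquad \cJ:=\E\int_0^T\big(|B^*Y|^2+\varepsilon\|v\|^2\big)dt.
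\]
We write $\cE_n,\cJ_n$ for the same integrals over the stages $n,n+1,\dots$, with $\E_n$ in place of $\E$. If $\cE+\cJ<\infty$, then $\E[\cE_n+\cJ_n]\to0$.

\begin{definition}
(i) A solution $(X,u,w)$ of (\ref{X}) is a null triple if $\cE<\infty$ and $X_T=0$ a.s. A solution $(Y,v)$ of (\ref{Y}) is a dual pair if $\cJ<\infty$.\newline
(ii) A state $x$ is null-controllable if there is a null triple $(X,u,0)$ with $X_0=x$. The system is exactly null-controllable if every state is.
\end{definition}

These notions do not depend on $\varepsilon$, and no moment of $X$ is required. Since $\pi(e,T)>0$, the condition $X_T=0$ says that almost every branch of $X$ vanishes at $T$. Let
\begin{equation}
p^2(y):=\inf\Big\{\E\int_0^T|B^*Y|^2dt:\ (Y,v)\text{ dual pair},\ Y_0=y\Big\}. \label{p}
\end{equation}
In the setting of \cite{G16}, exact null-controllability is equivalent to the observability inequality $|y|^2\le C_T\,p^2(y)$, that is, to $p$ being a norm \cite[Proposition 3]{G16}.

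\section{The Riccati Equation Without a Bound on the Number of Jumps}

\subsection{Extremal Solutions\label{Sec3.1}}

The equation of \cite{GM,G16}, with its positive semi-definite source written as $BB^*$, is
\begin{equation}
\left\{
\begin{array}{l}
dK_t=(K_tA^*+AK_t-BB^*)\,dt+\int_EH_t\,q(dt,d\theta)\\[3pt]
\qquad\quad+\int_E\big[f_t^*(\varepsilon I+K_{t-}+H_t)^{-1}f_t-H_t\big]\widehat q(dt,d\theta),\\[3pt]
f_t(\theta):=C(\theta)K_{t-}-H_t(\theta),\qquad K_T=0.
\end{array}\right. \label{Ric}
\end{equation}
A \emph{solution} is a positive semi-definite adapted c\`{a}dl\`{a}g process $K$ for which (\ref{Ric}) holds pathwise on each $[0,T\wedge T_n]$, with some symmetric predictable $H$. Necessarily $H=K^+-K_-$, $\widehat q$-a.e.

Replacing $(K,H,B)$ by $(K/\varepsilon,H/\varepsilon,B/\sqrt\varepsilon)$ reduces (\ref{Ric}) to the case $\varepsilon=1$. \emph{We take $\varepsilon=1$ in the computations of Sections \ref{Sec3.1}, \ref{Sec3.2} and \ref{Sec3.4}.}

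For a measurable symmetric $\Pi(t,\theta)$ with $0\le\Pi\le I$, define
\[
\cR(k,\Pi):=BB^*-kA^*-Ak+\int_E\big[I+Jk+kJ^*-k-(I+Jk)^*\Pi(I+Jk)\big]d\nu.
\]
Note that $f=(I+JK)-(I+K^+)$. Reading (\ref{Ric}) on the event $\{T_{n+1}=\infty\}$, which has positive conditional probability, we see that $K$ is a solution if and only if almost every branch satisfies
\begin{equation}
K'=\cR\big(K,(I+K^+)^{-1}\big),\qquad K|_{s=0}=0. \label{tree}
\end{equation}
If $\Pi=(I+k^+)^{-1}$, completing the square gives
\begin{equation}
\begin{split}
\ip{\cR(k,\Pi)y}y={}&|B^*y|^2-2\ip{ky}{A^*y}\\
&+\int_E\min_v\big[|v|^2-2\ip{ky}{J^*v}+\ip{k^+(y+v)}{y+v}-\ip{ky}y\big]d\nu,
\end{split}\label{min}
\end{equation}
and the minimum is attained at $y+v=\Pi(I+Jk)y$. For $\Pi=0$, the formula holds with $v=-y$ imposed and the term in $k^+$ omitted.

\begin{lemma}\label{LemODE}
Fix a history and $0\le\Pi\le I$. If $k_1,k_2$ are symmetric and absolutely continuous, with $k_1'\le\cR(k_1,\Pi)$, $k_2'\ge\cR(k_2,\Pi)$ and $k_1\le k_2$ at $s=0$, then $k_1\le k_2$. The equation $k'=\cR(k,\Pi)$, $k|_{s=0}=0$, has a unique solution on the whole branch. It is positive semi-definite and non-increasing in $\Pi$.
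\end{lemma}

\begin{proof}
We have $\cR(k,\Pi)=Q+kG+G^*k-kSk$, where
\[
Q=BB^*+\int_E(I-\Pi)d\nu\ge0,\quad S=\int_EJ^*\Pi J\,d\nu\ge0,\quad G=-A^*+\int_E\big[J^*(I-\Pi)-\tfrac12I\big]d\nu
\]
are integrable in time by (H). The difference $D=k_2-k_1$ satisfies $D'\ge D\widetilde G+\widetilde G^*D$ with $\widetilde G=G-\frac12S(k_1+k_2)$. Variation of constants gives $D\ge0$. In particular, the local solution stays between $0$ and the solution of the linear equation obtained by deleting $S$, so it is global. Monotonicity follows by comparison, since $\cR$ is non-increasing in $\Pi$.
\end{proof}

For $M\ge1$, we define $\uK^M$ and $\oK^M$ on the histories of length less than $M$. At length $M-1$, we solve the equation of Lemma \ref{LemODE} with $\Pi=I$ for $\uK^M$ and with $\Pi=0$ for $\oK^M$. At smaller lengths, we use (\ref{tree}) in descending order. Measurability in the history is preserved, by Picard iteration. Thus $\uK^M$ is the iteration of \cite{G16}, which starts from the value $0$ at the $M$-th jump, whereas $\oK^M$ starts from the value $+\infty$.

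\begin{theorem}\label{ThEx}
Assume (H) and let $\varepsilon>0$. As $M\to\infty$, $\uK^M$ increases to a solution $\uK$ of (\ref{Ric}) and $\oK^M$ decreases to a solution $\oK$. Every solution $K$ satisfies $\uK\le K\le\oK$ a.s.
\end{theorem}

\begin{proof}
For every $k^+\ge0$, the matrix $(I+k^+)^{-1}$ lies between $0$ and $I$, and it is non-increasing in $k^+$. Lemma \ref{LemODE} and descending induction on the length therefore give
\[
0\le\uK^M\le\uK^{M+1}\le\oK^{M+1}\le\oK^M,
\]
as well as $\uK^M\le K\le\oK^M$ on almost every branch. So both sequences converge, and they are bounded on each fixed branch. By (H) and dominated convergence, the limits satisfy the integral form of (\ref{tree}).
\end{proof}

The two extremal solutions solve two different control problems.

\begin{proposition}\label{PropVar}
(i) For every solution $K$ and every $y\in\R^N$, there is a dual pair $(Y,v)$ with $Y_0=y$ such that $(KY,-B^*Y,-\varepsilon v)$ is a null triple and
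\[
\cE=\cJ\le\ip{K_0y}y,\qquad \sup_n\E\ip{KY}Y_{T_n}\le\ip{K_0y}y.
\]
(ii) For every dual pair, every null triple and every $n$, almost surely,
\[
\ip{\uK Y}Y_{T_n}\le\cJ_n\qquad\text{and}\qquad 2\ip{X_{T_n}}y\le\ip{\oK_{T_n}y}y+\cE_n\ \text{ for all }y.
\]
(iii) One has $\ip{\uK_0y}y=\min\cJ$ over the dual pairs starting at $y$, and $\ip{\oK_0y}y=\max\,[2\ip{X_0}y-\cE]$ over all null triples.
\end{proposition}

\begin{proof}
By (\ref{tree}) and (\ref{min}), every solution of (\ref{Y}) satisfies
\begin{equation}
\cL\ip{KY}Y\ge-|B^*Y|^2-\|v\|^2, \label{ver}
\end{equation}
with equality for the feedback $Y+v=(I+K^+)^{-1}(I+JK)Y$. By (H), this feedback defines $Y$ on every branch, and $v$ is square integrable there.

(i) Use the feedback and sum (\ref{step}) over the stages. All terms being non-negative, we get
\[
\ip{K_0y}y=\E\int_0^{T_n\wedge T}(|B^*Y|^2+\|v\|^2)dt+\E\ip{KY}Y_{T_n},
\]
which gives both bounds. Let $X:=KY$. The feedback relation reads $X^+=JX-v$. It also gives
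\[
-\dot KY=BB^*Y-KA^*Y-AX+\int_E(CX-v-KJ^*v)\,d\nu,
\]
whence $\dot X=AX-BB^*Y-\int_E(CX-v)d\nu$. This is (\ref{X}) with $u=-B^*Y$ and $w=-v$, and $X_T=0$.

(ii) It suffices to prove the inequalities for $\uK^M$ and $\oK^M$, by descending induction on $n<M$. The first follows from (\ref{step}) and (\ref{ver}), with $\uK^M:=0$ at length $M$. For the second, run the feedback of $\oK^M$ over stage $n$ from $Y_{T_n}=y$, and put $F:=\ip{\oK^MY}Y-2\ip XY$. By (\ref{green}) and equality in (\ref{ver}), $\cL F\le|u|^2+\|w\|^2$. If $n=M-1$, then $Y^+=0$ and we read $F^+=0$. Otherwise, $F_{T_{n+1}}\ge-\cE_{n+1}$ by induction. In both cases (\ref{step}) yields $F_{T_n}\ge-\cE_n$.

(iii) Combine (ii) for $n=0$ with (i) for $K=\uK$ and for $K=\oK$.
\end{proof}

\subsection{Three Series Tests for Uniqueness\label{Sec3.2}}

We can now state our main result.

\begin{theorem}\label{ThUn}
Fix $T,\varepsilon>0$ and $\Lambda\ge1$. Let $(a_n),(b_n),(c_n)$ be non-decreasing, with $a_0>0$, $b_0\ge1$, $c_0\ge3$, and let $(\ell_n)$ be any positive sequence. In each case below, consider the class of all models, in all dimensions, that obey the stated bounds on every history of length $n$, for every $n$. Equation (\ref{Ric}) has exactly one solution for every model in the class if and only if the stated series diverges.
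\begin{itemize}
\item[(i)] Bounds: $|A|+|B|^2+\int_E(|C|+|C|^2)d\nu\le a_n$ and $\int_E(1+|C|)^2d\nu\le\ell_n$. Series:
\[
\sum_n\frac1{a_n}\log\Big(1+\frac{a_n}{\ell_n}\Big).
\]
\item[(ii)] Bounds: $\nu(E),|A|,|C|\le\Lambda$ and $|B|\le b_n$. Series: $\sum_nb_n^{-1/2}$.
\item[(iii)] Bounds: $\nu(E),|A|,|B|^2\le\Lambda$ and $|C|\le c_n$. Series: $\sum_nc_n^{-1}\log c_n$.
\end{itemize}
\end{theorem}

Constant sequences in (i) already contain \cite[Theorem 7]{G16}. We prove sufficiency here; necessity is shown in Examples \ref{ExA}, \ref{ExC} and \ref{ExB}. The reduction to $\varepsilon=1$ multiplies $a_n$, $b_n$ or $\Lambda$ by a constant, which does not affect divergence. By Theorem \ref{ThEx}, we must show that $\uK=\oK$.\medskip

\begin{proof}[Proof of sufficiency in (i)]
\underline{Step 1.} Let $k'=\cR(k,\Pi)$ with $k\ge0$. Set $P:=(I+k)^{-1}$ and $W:=I-P=kP$. Since $(I+Jk)P=I+CW$ and $P'=-Pk'P$,
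\begin{equation}
P'=WA^*P+PAW-PBB^*P+\int_E\big[(I+CW)^*\Pi(I+CW)-P-PCW-WC^*P\big]d\nu. \label{P}
\end{equation}
The right-hand side is a polynomial in $P,W,\Pi$, which have norm at most $1$. Let
\[
\Delta:=\big|(I+\uK^M)^{-1}-(I+\oK^M)^{-1}\big|\le1,
\]
with $\Delta:=1$ at length $M$. Subtract the two copies of (\ref{P}), and treat the term $-\nu(E)P$ by an integrating factor. On a history of length $n<M$, this gives
\begin{equation}
\begin{split}
\Delta'&\le\int_E\big[(1+|C|)^2\Delta^+-\Delta\big]d\nu+\Big(4|A|+2|B|^2+\int_E(6|C|+2|C|^2)d\nu\Big)\Delta\\
&\le\int_E(1+|C|)^2(\Delta^+-\Delta)\,d\nu+8a_n\Delta.
\end{split}\label{Delta}
\end{equation}

\underline{Step 2.} Take a non-decreasing sequence $\mu_n\ge16a_n$, and define
\[
\sigma_n:=\sum_{j=n}^{M-1}\frac1{\mu_j}\log\Big(1+\frac{\mu_j}{2\ell_j}\Big),\qquad g_n(s):=e^{\mu_n(s-\sigma_n)}.
\]
We claim that $\Delta\le g_n$ at length $n$. This is true for $n=M$. If it is true for $n+1$, then $\mu_{n+1}\ge\mu_n$ gives
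\[
\Delta^+\le\min(1,g_{n+1})\le e^{\mu_n(s-\sigma_{n+1})}=\Big(1+\frac{\mu_n}{2\ell_n}\Big)g_n.
\]
With $\lambda:=\int_E(1+|C|)^2d\nu\le\ell_n$, inequality (\ref{Delta}) now yields
\[
(\Delta-g_n)'\le(8a_n-\lambda)(\Delta-g_n)+\big(\tfrac12\mu_n+8a_n-\mu_n\big)g_n\le(8a_n-\lambda)(\Delta-g_n).
\]
Since $\Delta=0$ at $s=0$, the claim follows. Choose $\mu_n=16a_n$. If the series diverges, then $\sigma_n\to\infty$ as $M\to\infty$ for each $n$, and so $\uK=\oK$.
\end{proof}

\begin{remark}\label{RemRate}
(a) If $a_n=a$ and $\ell_n=\ell$ are constant and $\varepsilon=1$, the choice $\mu_n=M/T$ gives $\Delta\le(2e\ell T/M)^M$ at time $0$, for $M\ge16aT$. Thus, for a finite chain that is never stopped, the iteration of \cite{G16} converges faster than any geometric sequence.\newline
(b) If $N=1$, the term $-PBB^*P$ contributes a non-positive amount to $\Delta'$. In dimension one, $|B|^2$ can therefore be deleted from the bound in (i).
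\end{remark}

For a bounded intensity, test (i) only reaches a growth of order about $\sqrt n$ for $B$ or $C$. To go further, we use the fact that a path with many jumps has many short stages. Given numbers $\delta_k\in(0,1]$, let
\[
S_k:=\{T_k\le T,\ T_k-T_{k-2}\le\delta_k\},\qquad k\ge2.
\]
For a null triple and a dual pair, the defect in the duality formula is
\[
\Phi:=\ip{X_0}{Y_0}+\E\int_0^T\Big(\ip u{B^*Y}+\int_E\ip wv\,d\nu\Big)dt.
\]

\begin{lemma}\label{LemFlux}
Assume that all $X_{T_k}$ and $Y_{T_k}$ are square integrable. If $2\le m\le n$ and $\sum_{k=m}^n\delta_k\ge2T+1$, then
\[
|\Phi|\le\sum_{k=m}^n\delta_k\,\E\big[|X_{T_k}||Y_{T_k}|1_{S_k}\big]+\E[\cE_m+\cJ_m].
\]
\end{lemma}

\begin{proof}
By (\ref{step}) and (\ref{green}), $\ip XY_{T_k}-\int_0^{T_k\wedge T}\cL\ip XY\,dt$ is a martingale in $k$. For $r\in(0,1)$, let $\kappa(r)$ be the first $k\in[m,n]$ with $\sum_{j=m}^k\delta_j1_{S_j}\ge r$, and $\kappa(r):=n$ if there is none. Optional stopping gives
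\[
|\Phi|\le\E\big|\ip XY_{T_{\kappa(r)}}\big|+\E[\cE_m+\cJ_m].
\]
On $\{T_n\le T\}$, we have $\sum_{j=m}^n\delta_j1_{S_j^c}\le\sum_{j=m}^n(T_j-T_{j-2})\le2T$, so every level $r$ is reached. Hence, on each path, the set of $r$ with $\kappa(r)=k$ and $T_k\le T$ has Lebesgue measure at most $\delta_k1_{S_k}$. It remains to integrate over $r$.
\end{proof}

Below, $\lesssim$ hides constants that do not depend on the indices $j,k,m,n$, nor on $\delta_k$ or $\beta$.

\begin{lemma}\label{LemShort}
Assume $\nu(E)\le\Lambda$. Let $Z$ and $\rho\ge0$ be processes such that, on the branches of length $k-2$ and $k-1$,
\[
|\dot Z|\lesssim|Z|+\beta\rho,\qquad \|Z^+\|^2\lesssim|Z|^2+\rho^2.
\]
Then, with $\eta_j:=\E\int_{\text{stage }j}\rho^2dt$,
\[
\E\big[|Z_{T_k}|^21_{S_k}\big]\lesssim\delta_k^2\,\E|Z_{T_{k-2}}|^2+(1+\beta^2\delta_k^2)(\eta_{k-2}+\eta_{k-1}).
\]
\end{lemma}

\begin{proof}
Let $j\in\{k-2,k-1\}$, and let $R_j$ be the integral of $\rho^2$ over the whole branch issued from $e_j$. Since $\pi\ge e^{-\Lambda T}$, we have $\E R_j\lesssim\eta_j$. By the inequalities of Gronwall and Cauchy--Schwarz, $|Z|^2\lesssim|Z_{T_j}|^2+\beta^2\delta_kR_j$ on this branch up to time $T_j+\delta_k$. Integrating $\|Z^+\|^2$ up to that time gives
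\[
\E_j\big[|Z_{T_{j+1}}|^21_{T_{j+1}\le T_j+\delta_k}\big]\lesssim\delta_k|Z_{T_j}|^2+(1+\beta^2\delta_k^2)R_j.
\]
On $S_k$, both stages last at most $\delta_k$. Apply this bound for $j=k-1$ and then for $j=k-2$.
\end{proof}

\begin{proof}[Proof of sufficiency in (ii) and (iii)]
\underline{Step 1. Reductions.} The continuation of a model after any history is a model of the same type, with a shifted sequence of bounds. It is therefore enough to prove $\uK_0=\oK_0$ for all such models. Indeed, this gives $\uK^+=\oK^+$, and then (\ref{tree}) gives $\uK=\oK$.

Fix $y$, and let $(K^1,K^2)$ be $(\uK,\oK)$ in either order. Let $(Y^i,v^i)$ be given by Proposition \ref{PropVar}(i) for $K^i$. Consider the null triple $(X,u,w)=(K^1Y^1,-B^*Y^1,-v^1)$ and the dual pair $(Y,v)=(Y^2,v^2)$. Then
\[
\Phi=\ip{K^1_0y}y-\E\int_0^T\Big(\ip{B^*Y^1}{B^*Y^2}+\int_E\ip{v^1}{v^2}d\nu\Big)dt.
\]
The expectation is symmetric in the two indices. So it suffices to prove $\Phi=0$ for both orders.

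We also need a bound on $Y$. Suppose that $|C|\le\beta$ on the stages before $T_n$, where $\beta\ge1$. Doob's and Gronwall's inequalities in (\ref{Y}) give $\E\sup_{t\le T_n\wedge T}|Y_t|^2\lesssim\beta^2$. Consequently,
\begin{equation}
\sum_{k=0}^n\E|Y_{T_k}|^2=|y|^2+\E\int_0^{T_n\wedge T}\|Y+v\|^2dt\lesssim\beta^2. \label{sumY}
\end{equation}

\underline{Step 2. Case (ii).} Here (\ref{sumY}) shows that $\sum_k\E|Y_{T_k}|^2<\infty$. We apply Lemma \ref{LemShort} with
\[
Z=X,\qquad\rho^2=|u|^2+\|w\|^2,\qquad\beta=b_k,\qquad\delta_k=b_k^{-1/2}.
\]
Then $\sum_j\eta_j=\cE<\infty$. The branches of $X$ vanish at $T$, so Gronwall's inequality, used backwards, gives $\E|X_{T_j}|^2\lesssim b_j^2\eta_j$. As $b_k^2\delta_k^2=\delta_k^{-2}\ge1$, the lemma yields
\[
\delta_k^2\,\E\big[|X_{T_k}|^21_{S_k}\big]\lesssim\eta_{k-2}+\eta_{k-1}.
\]
Because $\sum\delta_k=\infty$, Lemma \ref{LemFlux} applies to every $m\ge2$ with $n$ large. Hence
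\[
|\Phi|\lesssim\sum_{k\ge m}\big(\eta_{k-2}+\eta_{k-1}+\E|Y_{T_k}|^2\big)+\E[\cE_m+\cJ_m],
\]
which tends to $0$ as $m\to\infty$.

\underline{Step 3. Case (iii): $\oK$ is bounded.} Let $k=(h-1)I$ with $h\ge1$, at length $n$. Choosing $v=-y$, and then $v=0$, in (\ref{min}), we get
\begin{align}
\cR(k,\Pi)&\le4\Lambda c_nh\,I&&\text{for every }\Pi,\label{kill}\\
\cR(k,(I+k^+)^{-1})&\le(2\Lambda h+\Lambda h^+)I&&\text{if }k^+\le(h^+-1)I.\label{wait}
\end{align}
For $n<M$, set $\mu_n:=8\Lambda c_n$ and
\[
\sigma_n:=\sum_{j=n}^{M-2}\frac{\log(8c_j)}{\mu_{j+1}},\qquad g_n:=e^{\mu_n(s-\sigma_n)},\qquad h_n:=e^{3\Lambda s}(1+g_n).
\]
Then $h_n'=3\Lambda h_n+\mu_ne^{3\Lambda s}g_n$. If $s\ge\sigma_n$, which is always the case for $n=M-1$, then $g_n\ge1$ and $h_n'\ge4\Lambda c_nh_n$. If $s<\sigma_n$, then $g_{n+1}=8c_ne^{\mu_{n+1}(s-\sigma_n)}\le8c_ng_n$, and so $h_n'\ge2\Lambda h_n+\Lambda h_{n+1}$. By (\ref{kill}), (\ref{wait}), Lemma \ref{LemODE} and descending induction, $\oK^M\le(h_n-1)I$ at length $n$.

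Next, observe that
\[
0\le\frac{\log c_{j+1}}{c_{j+1}}-\frac{\log c_j}{c_{j+1}}\le\frac1{c_j}-\frac1{c_{j+1}}.
\]
The right-hand side is summable, so divergence of the series in (iii) forces $\sigma_n\to\infty$ as $M\to\infty$. Thus $\oK\le e^{3\Lambda T}I$.

\underline{Step 4. Case (iii): conclusion.} By Step 3, $|X|^2\le e^{3\Lambda T}\ip{K^1Y^1}{Y^1}$. Proposition \ref{PropVar}(i) then gives $\sup_k\E|X_{T_k}|^2<\infty$. For large $n$, take $m=\lceil n/2\rceil$ and $\delta_k=(4T+2)/n$. We apply Lemma \ref{LemShort} with $Z=Y$, $\rho=\|v\|$ and $\beta=c_n$. Together with (\ref{sumY}), it gives
\[
\sum_{k=m}^n\E\big[|Y_{T_k}|^21_{S_k}\big]\lesssim1+c_n^2/n^2.
\]
By Lemma \ref{LemFlux} and the Cauchy--Schwarz inequality,
\[
|\Phi|\lesssim n^{-1/2}+c_nn^{-3/2}+\E[\cE_m+\cJ_m].
\]
Finally, $\liminf c_nn^{-3/2}=0$, since otherwise $\sum c_n^{-1}\log c_n$ would converge. Hence $\Phi=0$.
\end{proof}

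\subsection{Application: Null-Controllability Metrics\label{Sec3.3}}

We now display the dependence on $\varepsilon$. By Proposition \ref{PropVar}(iii), $\uK_0^\varepsilon$ and $\oK_0^\varepsilon$ are non-decreasing in $\varepsilon$. Let $\underline k\le\overline k$ be their limits as $\varepsilon\downarrow0$, and let $\dagger$ denote the pseudo-inverse.

\begin{corollary}\label{CorMetric}
Assume (H). A state $x$ is null-controllable if and only if $x\in\operatorname{Im}\overline k$. In that case the minimum of $\E\int_0^T|u|^2dt$ is attained and equals $\ip{\overline k^{\dagger}x}x$. On the other hand, $p^2(y)=\ip{\underline ky}y$ for all $y$.

In particular, if the model obeys one of the three sets of bounds in Theorem \ref{ThUn} with a divergent series, then exact null-controllability holds if and only if $p$ is a norm.
\end{corollary}

\begin{proof}
For $k\ge0$, let $k^\#(x):=\sup_y[2\ip xy-\ip{ky}y]$. This equals $\ip{k^\dagger x}x$ on $\operatorname{Im}k$ and $+\infty$ elsewhere. If $(X,u,0)$ is a null triple starting at $x$, Proposition \ref{PropVar}(iii) gives $\overline k^\#(x)\le\E\int_0^T|u|^2dt$ on letting $\varepsilon\downarrow0$.

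Conversely, let $x\in\operatorname{Im}\overline k$. Since $\overline k\le\oK_0^\varepsilon$, we can write $x=\oK_0^\varepsilon y_\varepsilon$. Proposition \ref{PropVar}(i) provides null triples starting at $x$ with
\[
\E\int_0^T\big(|u^\varepsilon|^2+\varepsilon^{-1}\|w^\varepsilon\|^2\big)dt\le\ip{\oK_0^\varepsilon y_\varepsilon}{y_\varepsilon}=(\oK_0^\varepsilon)^\#(x)\le\overline k^\#(x).
\]
By weak compactness and Mazur's lemma, there are convex combinations $(X^j,u^j,w^j)$ of these triples such that $(u^j,w^j)\to(u,0)$ in $L^2$ and $\E\int_0^T|u|^2dt\le\overline k^\#(x)$. Along a subsequence, almost surely,
\[
\int_0^T\big(|u^j-u|^2+\|w^j\|^2\big)dt+\int_0^T\!\!\int_E|w^j|^2q(dt,d\theta)\to0.
\]
On $\{T_\infty=\infty\}$, system (\ref{X}) consists of finitely many linear equations with integrable coefficients. Hence $X_T^j=0$ converges to the final state produced by $(u,0)$ from $x$, and $u$ is a null control.

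The formula for $p^2$ follows from Proposition \ref{PropVar}(iii) by exchanging the infima over $\varepsilon$ and $v$. Under the last assumption, $\underline k=\overline k$.
\end{proof}

\subsection{Non-uniqueness Caused by the Drift or by the Jump Matrix\label{Sec3.4}}

In both examples, $N=1$, $B=0$ and the mode is the number of past jumps. Then $\uK=0$, and the branches of $\oK^M$ and $\oK$ depend only on $s$ and on the length $n$. At each time $t\in(0,T)$, every stage has positive probability. It therefore suffices to find one $n$ at which $\oK$ is not identically zero.

\begin{example}[necessity in (i)]\label{ExA}\normalfont
Assume that $\tau_n:=a_n^{-1}\log(1+a_n/\ell_n)$ is summable. On stage $n$, take the intensity $\ell_n$, $A=-a_n$ and $C=0$. By (\ref{P}), the values $P_n$ of $(1+\oK^M)^{-1}$ solve the KPP chain
\[
P_n'=\ell_n(P_{n+1}-P_n)-2a_nP_n(1-P_n),\quad P_n(0)=1\quad(n<M),\qquad P_M=0.
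\]
Since $0\le P_n\le1$,
\[
\frac{P_n'}{\ell_n+2a_n(1-P_n)}=\frac{\ell_nP_{n+1}}{\ell_n+2a_n(1-P_n)}-P_n\le P_{n+1}-P_n.
\]
The integral of the left-hand side over $[0,T]$ is at least $-\frac1{2a_n}\log(1+2a_n/\ell_n)\ge-\tau_n$. Hence $\int_0^TP_n\,ds\le\sum_{j\ge n}\tau_j$, uniformly in $M$. For large $n$ this bound is less than $T$, and so $\oK\ne0$.
\end{example}

\begin{example}[necessity in (iii)]\label{ExC}\normalfont
Assume that $\sum c_n^{-1}\log c_n<\infty$. Take the intensity $1$, $A=0$, and $C=c_n$ on stage $n$. With $J_n=1+c_n$,
\[
\cR(k,\Pi)=1+(2J_n-1)k-(1+J_nk)^2\Pi.
\]
Define
\[
\sigma_n:=\sum_{j>n}\frac{2\log(2J_j)}{J_j},\qquad\psi_n:=\max\big(1,e^{J_n(s-\sigma_n)/2}\big),\qquad k_n:=\frac{\psi_n-1}{J_n},
\]
and let $0\le\Pi\le(1+k_{n+1})^{-1}$. For $s<\sigma_n$, we have $k_n'=0\le\cR(0,\Pi)$. For $s>\sigma_n$, we have $1+k_{n+1}\ge\psi_{n+1}/J_{n+1}\ge2\psi_n$, so that
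\[
\cR(k_n,\Pi)\ge\psi_n-\tfrac12\psi_n=k_n'.
\]
Lemma \ref{LemODE} and descending induction give $\oK^M\ge k_n$ at length $n$, for every $M>n$. As $\sigma_n<T$ for large $n$, again $\oK\ne0$.
\end{example}

\subsection{Exact Null-Controllability vs.\ Observability\label{Sec3.5}}

By Remark \ref{RemRate}(b), an example for the control matrix needs dimension at least two. In the following one, the gap between $\uK$ and $\oK$ persists as $\varepsilon\downarrow0$.

\begin{example}[necessity in (ii)]\label{ExB}\normalfont
Assume that $\sum b_n^{-1/2}<\infty$. Take $N=d=2$, the intensity $1$ and $A=C=0$. Let $\delta_n:=\alpha b_n^{-1/2}$, where $\alpha>0$ is so small that $\delta_0\le1/6$ and $3\sum_{n\ge0}\delta_n<T$. Put $\delta_{-1}:=1$ and $\beta_n:=\delta_n/\sqrt{\delta_{n-1}}\le1$. Let $y_0,y_1,y_2,\dots$ alternate between the two standard basis vectors, and let
\[
G_n:=\{\delta_j<T_{j+1}-T_j\le2\delta_j\text{ for all }j<n\}.
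\]
We shall use the identities
\begin{equation}
\E\big[e^{T_n}1_{G_n}\big]=\prod_{j<n}\delta_j,\qquad\prod_{j<n}\frac{\beta_j^2}{\delta_j}=\delta_{n-1}. \label{prod}
\end{equation}

\noindent\textbf{a) An unobserved dual pair.} For $T_n\le t<T_{n+1}$, define
\[
Y_t:=1_{G_n}\,e^t\Big(\prod_{j<n}\frac{\beta_j}{\delta_j}\Big)\big(y_n-\beta_n\chi_n(t-T_n)\,y_{n+1}\big),
\]
where $\chi_n$ equals $0$ on $[0,\delta_n]$, equals $1$ on $[2\delta_n,\infty)$ and is affine in between. Then $Y^+=Y-\dot Y$ a.e., which is (\ref{Y}) with $v=Y^+-Y$. By (\ref{prod}),
\[
\E\sup\big\{|Y_t|^2:\ T_n\le t<T_{n+1},\ t\le T\big\}\le2e^{2T}\delta_{n-1}.
\]
This is summable, and therefore
\[
\E\int_0^T|v|^2dt\le2\,\E\int_0^T|Y|^2dt+2\sum_{n\ge1}\E|Y_{T_n}|^2<\infty.
\]
On stage $n$, we \emph{define} $B_t$ as $b_n$ times the orthogonal projection onto $Y_{t-}^\perp$. In particular, $B_t=b_nI$ outside $G_n$. This model belongs to class (ii), and $B^*Y=0$ a.e. Hence $(Y,v)$ is a dual pair and $p(y_0)=0$.\smallskip

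\noindent\textbf{b) Exact null-controllability.} Let $X_0=x$ with $|x|=1$, and take $w=0$, so that $X$ is continuous and $\dot X=Bu$. Set
\[
\xi_n:=1_{G_n}\ip{X_{T_n}}{y_n}\big(y_n+\beta_n^{-1}y_{n+1}\big).
\]
The branch of $X$ issued from $T_n$ has three phases, each of duration $\delta_n$. It moves at constant speed from $X_{T_n}$ to $\xi_n$, rests at $\xi_n$, and moves at constant speed to $0$, where it stays.

On $G_n$, the first velocity is orthogonal to $y_n$ and the last is orthogonal to $y_n-\beta_ny_{n+1}$. So $\dot X\perp Y$ in all cases, and $u:=\dot X/b_n$ satisfies $Bu=\dot X$. If $X_{T_n}\ne0$, each earlier stage $j$ lasted less than $3\delta_j$, whence $T_n+3\delta_n<T$. Thus $X_T=0$.

On $G_n$, induction gives $\ip{X_{T_n}}{y_n}=\ip x{y_0}\prod_{j<n}\beta_j^{-1}$. By (\ref{prod}),
\[
\E|\xi_n|^2\le2\beta_n^{-2}\delta_{n-1}^{-1}=2\delta_n^{-2}.
\]
The numbers $m_n:=\E|X_{T_n}|^2$ therefore satisfy $m_{n+1}\le3\delta_n(m_n+2\delta_n^{-2})$. Since $m_0=1$ and $\delta_n\le\min(\delta_{n-1},1/6)$, it follows that $m_n\le12/\delta_{n-1}$. The expected energy of stage $n$ is at most
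\[
\frac{\E|\xi_n-X_{T_n}|^2+\E|\xi_n|^2}{b_n^2\delta_n}\le\frac{30}{b_n^2\delta_n^3}=30\,\alpha^{-4}\delta_n,
\]
which is summable. The system is exactly null-controllable.\smallskip

\noindent\textbf{c) Two solutions for every $\varepsilon>0$.} Take $x=y_0$. The formulae above and (\ref{prod}) give $\E\ip XY_{T_n}=1$ for every $n$. If $\uK=\oK$, then Proposition \ref{PropVar}(ii), with $y=Y_{T_n}$, would give
\[
2=2\,\E\ip XY_{T_n}\le\E[\cJ_n+\cE_n]\to0,
\]
which is absurd. This completes the proof of Theorem \ref{ThUn}.
\end{example}

\begin{remark}
In Example \ref{ExB}, $\overline k$ is positive definite while $\underline ky_0=0$. Letting $M\to\infty$ and then $\varepsilon\downarrow0$ in the iteration of \cite{G16} thus produces a singular matrix for an exactly null-controllable system. Together with Corollary \ref{CorMetric}, this shows that exact null-controllability is equivalent to the observability inequality throughout class (ii) if and only if $\sum b_n^{-1/2}=\infty$.
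\end{remark}

\end{document}
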